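# Recursive Feature Bagging Stabilizes Forward Selection at Linear Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random forward selection offers a greedy search a fresh random fraction $q$ of the features at each step and averages the resulting fits. Its known feature-stability guarantee requires an orthogonal design and $T\lesssim 1/q$ steps. We study Gaussian designs in which the sample size $n$, the dimension $d$, and $T$ are proportional. In this regime, the feature instability of a single run stays bounded away from zero. We prove that the instability of the average tends to zero for every fixed $q<1$, and even for $q=1-n^{-1/4}$. With $B$ bagging rounds it has order $1/B$, up to a vanishing term. The proof derives the stability of the average from the instability of its members. Independent runs separate so thoroughly that a selected feature can be altered in a way that leaves one run's selections unchanged and makes the other run ignore it.

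**Keywords:** stability, feature bagging, feature instability, random forward selection, proportional asymptotics.

## 1 Introduction

A predictor built from many weak features should not hinge on whether one of them happened to be recorded. Ma and Sun (2026) formalize this requirement through the *feature instability* (FI)
$$
\frac1d\sum_{j=1}^d\big(f(x)-f^{:,-j}(x)\big)^2,
$$
where $f^{:,-j}$ is trained without feature $j$. They show that averaging a bounded learner over feature subsets of relative size $q$ gives FI of order at most $q/\{d(1-q)\}$. The argument uses the fact that a fraction $1-q$ of the base learners never see a given feature.

Random forests and random forward selection instead draw a new subset at every step. Over $T$ steps, a feature goes unseen with probability only $(1-q)^T$. The guarantees of Ma and Sun for this recursive scheme concern short searches. Their forest bound grows exponentially in $T$, and their forward-selection bound assumes an orthogonal design and $T\lesssim1/q$. At a customary ratio such as $q=1/3$, this allows only boundedly many steps. Moreover, orthogonal forward selection is stable to begin with, since deleting a selected feature merely promotes the next one. This leaves the following question:

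> *Can recursive feature subsampling stabilize a long greedy search that is unstable without it?*

We show that it can, for forward selection in the Gaussian linear model with $T\asymp d\asymp n$.

1. Our main theorem states that the FI of infinitely bagged random forward selection tends to zero for every fixed $q<1$. It covers predictions and selection frequencies, allows $d>n$ and $q\to1$, and uses no instance resampling.
2. Both randomization and averaging are needed. Ordinary forward selection and a single randomized run have FI of constant order. An average of $B$ randomized runs has FI between $c/B$ and $C/B+o(1)$.
3. We identify a mechanism that does not require perturbations to stay small along the recursion. The separation of independent runs lets us imitate the deletion of a feature by a mild reweighting.

Section 2 defines the algorithm and FI. Section 3 states the results, and Section 4 explains the mechanism. All proofs are in the appendix.

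### 1.1 Related Works

**Stability.** The classical theory concerns deleted observations (Bousquet and Elisseeff, 2002). Soloff, Barber and Willett (2024) prove that bagging stabilizes any bounded algorithm. They express deletion as conditioning on omission and use the weak dependence between omission events. Ma and Sun (2026) carry this argument to features, and Barber and Samworth (2026) extend it to general perturbations. Our Proposition 4 adapts the same second-moment idea. The new difficulty is to find a substitute for omission, which is exponentially rare here. Comparing two copies of a random system through their overlap is familiar from the study of chaos in spin glasses (Chatterjee, 2014).

**Bagging.** Breiman (1996) identified subset selection as unstable and proposed averaging perturbed fits. Bühlmann and Yu (2002) analyze how bagging smooths a hard decision. Mentch and Zhou (2020) introduced random forward selection as a linear counterpart of the random forest (Breiman, 2001). Chen, Klusowski, Tan and Yu (2025) characterize it under orthogonality, where the feature ranking stays fixed during the search. They point to the changing ranking as the obstacle for non-orthogonal designs. In our setting the ranking changes at every step, and the proof relies on this.

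## 2 Basic Concepts

### 2.1 Random Forward Selection

Let $X\in\mathbb R^{n\times d}$ have columns $x_1,\dots,x_d$, and let $y\in\mathbb R^n$. A *run* starts from $S_0=\varnothing$. At time $s$, let $V_s$ be the span of the columns in $S_s$, and let $P_s$ project onto $V_s^\perp$. Put
$$
r_s=P_sy,\qquad p_s=\frac{r_s}{\|r_s\|},\qquad \rho_s(x)=\frac{\|P_sx\|}{\sqrt n},\qquad z_s(x)=\frac{|\langle x,p_s\rangle|}{\rho_s(x)}.
$$
At each time $s=0,\dots,T-1$, every feature is *marked* independently with probability $q$. The run adds the marked, unselected feature with the largest score $z_s$. We call that score $b_s$. If there is no such feature, the run adds nothing and $b_s=0$. Since
$$
\|r_{s+1}\|^2=(1-b_s^2/n)\|r_s\|^2,\tag{1}
$$
this choice minimizes the residual sum of squares. The case $q=1$ is ordinary forward selection.

We use independent marks in place of candidate sets of fixed size, and every run uses all observations.

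### 2.2 Stability

Let $\hat\beta$ be the least-squares coefficient vector supported on $S_T$, and let $w\in\{0,1\}^d$ be the indicator of $S_T$. Throughout, the output $\theta$ of a run is either $\hat\beta$ or $w/\sqrt n$. All results hold for both choices.

Let $\theta_B$ average $B$ runs with independent marks, and let $\theta_\infty$ be the expectation over the marks. A superscript $-j$ means that feature $j$ is deleted while $y$ and the other marks are kept. Define
$$
\mathrm{FI}_B=\frac1d\sum_{j=1}^d\mathbb E\|\theta_B-\theta_B^{-j}\|^2,\qquad 1\le B\le\infty,
$$
where the expectation includes the data. For $\theta=\hat\beta$, this is the FI of the prediction at an independent isotropic test point. For $\theta=w/\sqrt n$, it is the selection-frequency instability of Ma and Sun divided by $n$.

## 3 Stability under Model Assumptions

### 3.1 Basic Settings

Let $y=X\beta^*+\varepsilon$. The entries of $X$ are i.i.d. standard normal, $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$, and $\beta^*$ is deterministic. Feature $j$ is *null* if $\beta_j^*=0$. Let $d_0$ be the number of null features. The quantities $d,T,q,\beta^*$ may depend on $n$.

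**Assumption 1.** The noise level $\sigma>0$ is fixed, and for some fixed $\kappa\in(0,1)$,
$$
\kappa n\le T\le\min(n,d_0)-\kappa n,\qquad d\le \frac n\kappa,\qquad \max_j|\beta_j^*|\le\frac1{\kappa\sqrt n},\qquad q\ge\kappa .
$$

The signal may thus be spread over linearly many features and have any fixed total strength. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $(\kappa,\sigma)$.

### 3.2 Stability Analysis

**Theorem 1 (Stability of the average).** Under Assumption 1, if $1-q\ge n^{-1/4}$, then
$$
\max_{1\le j\le d}\mathbb E\|\theta_\infty-\theta_\infty^{-j}\|^2\longrightarrow0.
$$
In particular, $\mathrm{FI}_\infty\to0$ for every fixed $q\in(0,1)$.

The runs being averaged do not have this property.

**Proposition 2 (Instability of one run).** Under Assumption 1, including the case $q=1$, we have $c\le\mathrm{FI}_1\le C$ for all large $n$.

For fixed $q$, the ensemble is therefore asymptotically feature stable if and only if $q<1$. Withholding one percent of the features at each step suffices, although with high probability every run is offered every feature linearly many times.

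### 3.3 Finite Bagging

Given the data, the differences $\theta-\theta^{-j}$ from distinct rounds are i.i.d. Hence $\mathrm{FI}_B=B^{-1}\mathrm{FI}_1+(1-B^{-1})\mathrm{FI}_\infty$, which gives the following.

**Corollary 3.** Under the conditions of Theorem 1, uniformly in $B$ and for large $n$,
$$
c/B\le\mathrm{FI}_B\le C/B+o(1).
$$
Thus $\mathrm{FI}_B\to0$ if and only if $B\to\infty$, at any rate.

## 4 How the Average Becomes Stable

Let superscripts $1$ and $2$ denote two runs on the same data with independent marks. Then
$$
\mathbb E\|\theta_\infty-\theta_\infty^{-j}\|^2
=\mathbb E\langle\theta^1,\theta^2\rangle-2\,\mathbb E\langle\theta^1,\theta^{2,-j}\rangle+\mathbb E\langle\theta^{1,-j},\theta^{2,-j}\rangle .\tag{2}
$$
We show that the three expected overlaps agree asymptotically.

### 4.1 Model-free Reweighting

**Proposition 4.** Let $J=J_n$ satisfy $|J|\to\infty$. For $j\in J$, let $E_j$ be an event, $\mathcal G_j$ a $\sigma$-field, and $\pi_j=\mathbb P(E_j\mid\mathcal G_j)$. With the convention $0/0=0$, suppose that:

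1. $\mathbb E[1_{E_j}1_{E_k}/(\pi_j\pi_k)]\le1$ for $j\ne k$.
2. $\max_j\mathbb P(\pi_j<\epsilon_n)\to0$ whenever $\epsilon_n\to0$.

Let $F$ and $F_j$ have uniformly bounded second moments, with $F_j$ measurable for $\mathcal G_j$. If $\max_j\mathbb E[1_{E_j}|F-F_j|]\to0$, then
$$
\mathbb EF-\frac1{|J|}\sum_{j\in J}\mathbb EF_j\longrightarrow0.
$$

Taking $E_j$ to be the event that neither run selects $j$ matches the first and third terms of (2). The middle term is harder. It includes the situation where run 1 selects $j$ and run 2 would also have selected it, had it been available.

### 4.2 Hiding a Selected Feature

Adding a combination of previously selected columns to a winning column changes neither its winning score nor any later residual. We therefore leave that part of the column unobserved. For a null feature $j$, let $\mathcal G_j$ be generated by:

- the response $y$, the other columns, and their marks in both runs;
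- the time $\tau$ at which run 1 selects $j$, with $\tau=\infty$ if it never does;
- the vector $P^1_\tau x_j$, if $\tau<\infty$.

This information determines all selections and residuals of run 1.

**Proposition 5.** Under the conditions of Theorem 1, let $j$ be null and $\pi_j=\mathbb P(j\notin S_T^2\mid\mathcal G_j)$. Then $\mathbb P(\pi_j<\epsilon_n)\to0$ whenever $\epsilon_n\to0$.

This is the main step, and it fails at $q=1$, where the runs coincide. Its proof first shows that the two residual sequences separate (Lemma S.5). It then shows that they satisfy no asymptotic linear relation beyond their common start (Lemma S.6). Finally, it uses columns selected early by run 1 to steer a feature's correlations with all residuals of run 2 (Lemma S.7).

## 5 Conclusion

Recursive feature bagging stabilizes forward selection over linearly many steps, in a regime where single runs are unstable. The required amount of subsampling vanishes as $n$ grows.

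The proof uses compactness and gives no rate for $\mathrm{FI}_\infty$. It also needs Gaussian columns and a positive fraction of null features. We do not claim that the exponent $1/4$ is optimal. Whether feature bagging alone gives instance stability in this regime remains open.

# Appendix

## S.1 Proof of Proposition 4

Fix $\epsilon>0$. Put $L_j=1_{E_j}/\max(\pi_j,\epsilon)$, let $\bar L$ be the average of the $L_j$, and set $\eta=\max_j\mathbb P(\pi_j<\epsilon)$. We have $\mathbb EL_j\ge1-\eta$, and $\mathbb EL_jL_k\le1$ for $j\neq k$. Therefore
$$
\mathbb E(\bar L-1)^2\le\epsilon^{-2}|J|^{-1}+2\eta.\tag{S.1}
$$
By Cauchy–Schwarz, $\mathbb E\bar LF=\mathbb EF+O(\sqrt\eta)+o(1)$. Also, uniformly in $j$,
$$
\mathbb EL_jF=\mathbb E[\min(1,\pi_j/\epsilon)F_j]+o(1)=\mathbb EF_j+O(\sqrt\eta)+o(1).
$$
Average over $j$, let $n\to\infty$, and then let $\epsilon\downarrow0$. ∎

## S.2 Useful Lemmas

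Throughout, $n$ is large, and "w.h.p." means with probability tending to one. A *feature* $\omega$ consists of a column $x$ and its marks. Translations act on $x$ only.

We consider one run or a pair of runs. The marks of a pair are either identical or independent, and up to two fixed features may be withheld from one or both runs. The *pool* consists of the null features withheld from neither. Given $y$ and the features outside the pool, the pool features are i.i.d. We write $\mu$ for their law, under which $x\sim N(0,I_n)$ is independent of the marks. Ties between scores have probability zero.

For a given run, the *path* of $x$ is $(\langle x,p_s\rangle)_{s\le T}$. Define
$$
g_s(x)=|\langle x,p_s\rangle|-b_s\rho_s(x),\qquad
\tau(\omega)=\min\{s<T: s\text{ is marked},\ g_s(x)>0\},
$$
with $\min\varnothing=\infty$, and put $K_t=\{\omega:\tau(\omega)\ge t\}$. If $\omega$ were added to the data, the run would select it at time $\tau(\omega)$.

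Part (b) of the next lemma is a relative of the sampling lemma of Gärtner and Welzl (2001).

**Lemma S.1.** Let some features be independent with laws $\nu_k$, and fix $y$ and the other features.

(a) At each time $s<t$, record the winner's label and either the whole winning feature or only $P_sx$. Given the record, the features remain independent, and an unselected feature $k$ has law $\nu_k(\cdot\mid K_t)$.

(b) For every fixed set $H$ of the random features,
$$
\mathbb E\prod_{k\in H}\frac{1\{k\notin S_t\}}{\nu_k(K_t)}\le1.
$$
The same holds for a pair of runs, with $S_t^1\cup S_t^2$ and $K_t^1\cap K_t^2$.

*Proof.* Either record determines $b_s$ and $V_{s+1}$. The information added at time $s$ consists of a statistic of the winner and, separately for each other unselected feature, the event that it is unmarked or has $g_s\le0$. This preserves the product form, so (a) follows by induction.

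For (b), let $K_t^{-H}$ belong to the run without $H$. It is independent of the features in $H$. The full run avoids $H$ before time $t$ exactly when all these features lie in $K_t^{-H}$, and then $K_t=K_t^{-H}$. Integrate over them. The argument for a pair is identical. ∎

Let $\mathbb E_j$ denote expectation in the model with $\beta_j^*$ replaced by zero. The likelihood ratio of the original model has second moment $(1-2\beta_j^{*2}/\sigma^2)^{-n/2}\le C$. Thus every statistic $Y\ge0$ of the data and marks satisfies
$$
\mathbb EY\le C(\mathbb E_jY^2)^{1/2}.\tag{S.2}
$$

Define the *clock* $a_s=\log(\|r_0\|/\|r_s\|)$. Because the projections are nested,
$$
\langle p_s,p_t\rangle=e^{-|a_s-a_t|}.\tag{S.3}
$$
Under $\mu$, the path is therefore a stationary Ornstein–Uhlenbeck process observed at the times $a_s$.

**Lemma S.2.** W.h.p. a run is *regular*, meaning that for all relevant $s$,
$$
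\|X\|\le C\sqrt n,\quad \sigma_{\min}(X_{S_T})\ge c\sqrt n,\quad c\sqrt n\le\|r_s\|\le C\sqrt n,\quad c\le b_s\le\log n.
$$
Moreover, $\mathbb E\sum_sb_s^4\le Cn$, and
$$
\Gamma=\frac{\|X\|+\|y\|}{\min_{|S|=T}\sigma_{\min}(X_S)}
$$
has bounded moments of every fixed order.

*Proof.* An $n\times T$ standard Gaussian matrix satisfies
$$
\mathbb P(\sigma_{\min}\le\epsilon\sqrt n)\le\{en\epsilon/(n-T+1)\}^{n-T+1}
$$
(Halko, Martinsson and Tropp, 2011, Proposition A.3). For fixed $S$ with $|S|=T$ and small $\epsilon$, the noise makes the residual norm exceed $\epsilon\sqrt n$ except with probability $(C\epsilon)^{\kappa n}$. Take a union bound over at most $2^d$ sets and use the standard tails of $\|X\|$ and $\|y\|$. This gives the first three bounds with probability $1-e^{-cn}$, and it gives the moments of $\Gamma$.

If $j$ wins at time $s$, then $b_s=z_s^{-j}(x_j)$, its score against the run without $j$. For null $j$, that run is independent of $x_j$. Except with probability $e^{-cn}$, its clock is bounded and all $\rho_s^{-j}(x_j)\ge c$. Scores never exceed $\sqrt n$. By (S.3),
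$$
\mathbb P\big(\max_sz_s^{-j}(x_j)>u\big)\le Ce^{-cu^2}.
$$
Inequality (S.2) extends this to every $j$. Summing over $j$ gives $\max_s b_s\le\log n$ w.h.p. and the fourth-moment bound.

At least $\kappa n/2$ pool features stay unselected. Lemma S.1(b) and a union bound over this set give $\mathbb P(\mu(K_T)\le c_0)\le2^dc_0^{\kappa n/2}$, which tends to zero for small $c_0$. Choose $c$ so that $\mu(z_s<c)\le c_0/2$. When $\mu(K_s)>c_0$, Lemma S.1(a) shows that the unselected pool features independently have probability at least $q/2$ of being marked at time $s$ with score at least $c$. A union bound over $s$ finishes the proof. ∎

For a regular run, (1) gives
$$
a_{s+1}-a_s\asymp b_s^2/n\ge c/n,\qquad a_T\le C,\qquad \sum_sb_s^2\le Cn.
$$
Call $x$ *typical* if $c\le\rho_s(x)\le2$ for all $s$ in the runs considered. For small $c$, atypical vectors have exponentially small measure. Fix a rational $b_*\in(0,1)$ such that $b_s\rho_s(x)\ge b_*$ for typical $x$. We use three facts about regular runs.

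**Interpolation.** Every sequence $(\phi_s)$ is the path of some $h\in\operatorname{span}(p_0,\dots,p_T)$ with
$$
\|h\|^2\le C\max_s\phi_s^2+C\sum_s\frac{(\phi_{s+1}-\phi_s)^2}{a_{s+1}-a_s}.\tag{S.4}
$$
To see this, put $\varrho_s=\langle p_s,p_{s+1}\rangle$. By (S.3), $p_0$ and the vectors $(p_{s+1}-\varrho_sp_s)/\sqrt{1-\varrho_s^2}$ are orthonormal. Give them the coefficients $\phi_0$ and $(\phi_{s+1}-\varrho_s\phi_s)/\sqrt{1-\varrho_s^2}$.

The span above is the orthogonal sum of $V_t$ and $\operatorname{span}(p_t,\dots,p_T)$. Hence $h\in V_t$ if $\phi_s=0$ for all $s\ge t$.

**Translation.** Hölder's inequality applied to the Gaussian likelihood ratio gives
$$
\mu(E+h)\ge e^{-C\|h\|^2}\mu(E)^{1.01}.\tag{S.5}
$$

**Tubes.** For every $\epsilon>0$,
$$
\mu\big(|\langle x,p_s^i\rangle|\le\epsilon\text{ for all }s\text{ and }i=1,2\big)\ge c_\epsilon>0.\tag{S.6}
$$
For one run this follows from (S.3) and $a_T\le C$. For two runs, use the Gaussian correlation inequality: $\mu(A\cap A')\ge\mu(A)\mu(A')$ for closed symmetric convex sets (Royen, 2014). In particular, $\mu(K_T^1\cap K_T^2)\ge c$.

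We next convert measure into numbers of features. Given times $u\le u'$ and $t'$, a *test* is one of the following sets:

- $\mathbb R^n$;
- $\{|\langle x,v\rangle|\ge\epsilon\}$, where $v$ is $p^2_{t'}$ or a finite rational combination of vectors $p^i_{\lfloor\alpha T\rfloor}$ with $\alpha$ rational;
- $\{|\langle x,p_s^i\rangle-\phi^i(s/T)|\le\epsilon\text{ for all }s,i\}$, where the $\phi^i$ are piecewise linear with rational data.

Here $\epsilon>0$ is rational. Terms and constraints are dropped if their time exceeds $u$ in run 1 or $t'$ in run 2. There are countably many such rules, and we fix an enumeration.

**Lemma S.3.** W.h.p. a pair of runs is *good*. This means that both runs are regular and that
$$
\#\{k\in S^1_{u'}\setminus(S^1_u\cup S^2_{t'}):x_k\in A\}
\ge cn\,\mu(x\in A,\ u\le\tau^1<u',\ \tau^2\ge t')-C\log n\tag{S.7}
$$
for the first $n$ tests $A$, all $u\le u'$ and $t'$, and both orderings of the runs.

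*Proof.* For pool features, take $E_j=\{j\notin S_T^1\cup S_T^2\}$ and condition on $y$ and all features except $j$. Lemma S.1(b) gives condition 1 of Proposition 4, and (S.6) gives $\pi_j\ge c$ w.h.p. Using $\epsilon=c$ in (S.1), we find that w.h.p. at least $c'n$ pool features are selected by neither run. We bound the failure probability of (S.7) intersected with this event.

Fix the times and the test. Record the whole winners of run 2 before $t'$ and of run 1 before $u$. This determines $A'=A\cap K_u^1\cap K_{t'}^2$. The unrecorded pool features are i.i.d. with law $\mu(\cdot\mid K_u^1\cap K_{t'}^2)$. If there are at least $c'n$ of them, Chernoff's bound shows that the set $J$ of those in $A'$ satisfies $|J|\ge cn\mu(A')-C\log n$, except with probability $n^{-10}$.

Condition also on $J$, and continue run 1 to time $u'$. Let $N$ count its selections from $J$, and put $f=1-\mu(K^1_{u'}\mid A')$. Averaging Lemma S.1(b) over all $H\subseteq J$ gives
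$$
\mathbb E\Big[2^{-N}\Big(\frac12+\frac1{2(1-f)}\Big)^{|J|-N}\Big]\le1.
$$
Except with probability $n^{-10}$, it follows that
$$
(|J|-N)\log(1+f/2)\le N\log2+10\log n.
$$
Hence $N\ge c|J|f-C\log n$, which implies (S.7). A union bound over $O(n^4)$ choices completes the proof. ∎

Taking $A=\mathbb R^n$ and $t'=0$ shows that a good pair satisfies
$$
\mu(u\le\tau^1<u')\le C(u'-u+\log n)/n.\tag{S.8}
$$

## S.3 Contents Related to the Separation of Two Runs

Define
$$
\delta_*(s)=\min_{t'\le T,\ \pm}\|p_s^1\pm p_{t'}^2\|,\qquad
\Omega_{t,t'}=(K_t^1\,\triangle\,K_{t'}^2)\cap\{|\langle x,p_t^1\rangle|\ge b_*/8\}.
$$

**Lemma S.4.** Consider two regular runs. Let $n^{-0.6}\le\delta\le1/2$ and $(\log n)^{-1/2}\le\Delta\le1$. Let $\lceil\Delta n\rceil\le t\le T$, let $W$ consist of the $\lceil\Delta n\rceil$ times preceding $t$, and let $t'\le T$.

(a) If $\delta_*\ge\delta$ on $W$, then $\mu(\Omega_{t,t'})\ge\delta^{1.1}e^{-C/\Delta^2}$.

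(b) If the marks are independent and $\delta=n^{-0.6}$, then $\mu(\Omega_{t,t'})\ge(1-q)\delta^{1.1}e^{-C/\Delta^2}$, with no assumption on $\delta_*$.

*Proof.* Quantities without a superscript refer to run 1. Put
$$
G(x)=\max_{s<t}g_s(x),\qquad \gamma=c_1/\sqrt{\log(1/\delta)},\qquad \eta=\gamma\delta/100,
$$
where $c_1$ is a small constant.

*Step 1: columns that are almost selected.* Since $\sum b_s^2\le Cn$, some $s_0$ in the middle third of $W$ has $b_{s_0}\le C/\sqrt\Delta$. By (S.4), there is a vector $e$ with $\|e\|^2\le C/\Delta$ whose path is a tent of height one at $s_0$, vanishing outside $W$.

By (S.4)–(S.6), the typical vectors whose paths stay in $[b_*/4,3b_*/4]$ have measure at least $c$. For each such $x$, the function $\lambda\mapsto G(x+\lambda e)$ is 2-Lipschitz. It is at most $-b_*/4$ at zero and positive at $\Lambda=C/\sqrt\Delta$. It therefore lies in $[-\eta,0]$ on a subset of $[0,\Lambda]$ of length at least $\eta/2$.

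Use Fubini's theorem to choose one $\lambda$, and then apply (S.5). This gives a set $E$ with
$$
\mu(E)\ge e^{-C/\Delta^2}\eta^{1.01}
$$
on which the path is at least $b_*/4$ and $G\in[-\eta,0]$. Outside $W$ we have $g_s\le-b_*/4+o(1)$. The first maximizer $s^*(x)$ of $g_s(x)$ over $s<t$ thus lies in $W$.

*Step 2: a family of small shifts.* Divide the clock axis into intervals of length $\delta^2/32$. This divides $W$ into at most $C\delta^{-2}$ blocks. In each block $I$, choose a time $s_I$ and put
$$
p_I=p_{s_I},\qquad \ell_I(s)=\sqrt{2|a_s-a_{s_I}|}.
$$
Then $\|p_s-p_I\|\le\ell_I(s)$ for all $s$, and $\ell_I\le\delta/4$ on $I$. By (S.4), there is a vector $k_I$ with path $2(\ell_I(s)-\delta/4)_+$ and $\|k_I\|^2\le C\log(1/\delta)$. Choose $c_1$ so that $\gamma(\|k_I\|+1)\le b_*/8$.

Assume the hypothesis of (a). For each dyadic multiple $r$ of $\delta$, consider the vectors $\pm p_s^2$ whose distance from $p_I$ lies in $[r,2r)$. For each sign, their clock values lie in an interval of length $Cr^2$, by (S.3). They therefore have an $r/4$-net of size at most $C$. For each net point $p''$, form $v=(p''-p_I)/\|p''-p_I\|$.

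Since $p''$ and $p_I$ are unit vectors, $\langle v,p''\rangle=-\langle v,p_I\rangle=\|p''-p_I\|/2$. We obtain at most $C\log(1/\delta)$ directions such that every $p'=\pm p_s^2$ has one with
$$
\langle v,p'\rangle\ge\delta/4,\qquad\langle v,p_I\rangle\le-\delta/2.\tag{S.9}
$$
Add $v_0=(\delta/20)p_I$ to this list.

We will use the polynomially many shifts $h=-\gamma k_I$ and $h=-\gamma k_I+\gamma v$. They keep the path of every $x\in E$ at least $b_*/8$. Remove from $E$ the atypical $x$, and those with $|\langle P_s^ix,h\rangle|>\log n$ for some $s,i,h$. Since $\mu(E)\ge n^{-C}$, this removes less than half its measure. On what remains, these shifts change each $b_s^i\rho_s^i$ by $O(\log^2n/n)=o(\eta)$.

*Step 3: forcing disagreement.* Take $x\in E$ with $s^*\in I$. Require $s^*$ to be marked in run 1, which costs a factor $q$. Put $x'=x-\gamma k_I$, and let $G'$ be the maximum of $g_s^2(x')$ over the times $s<t'$ marked in run 2. An empty maximum is $-\infty$.

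If $G'<-10\eta$, set $x''=x'+\gamma v_0$. This last shift has norm $5\eta$ and raises the path at $s^*$ by at least $5\eta/2$. The shifted feature lies in $K_{t'}^2\setminus K_t^1$.

Otherwise, let $p'$ be the signed residual attaining $G'$. Choose $v$ by (S.9) and set $x''=x'+\gamma v$. The corresponding value of $g^2$ becomes at least $-10\eta+25\eta-o(\eta)>0$. In run 1, the total change of the path at any time $s$ is at most
$$
\gamma\{-\delta/2+\ell_I(s)-2(\ell_I(s)-\delta/4)_+\}\le-\gamma\delta/4.
$$
The shifted feature therefore lies in $K_t^1\setminus K_{t'}^2$.

*Step 4: counting the images.* In either case, if $s<t$ and $\ell_I(s)\ge\delta$, then
$$
g_s(x'')-g_{s^*}(x'')\le\gamma\{\ell_I(s)+\delta/4-2(\ell_I(s)-\delta/4)\}+o(\eta)<0.
$$
Thus $x''$ determines $I$ up to $C$ possibilities. Each image point consequently has at most $C\log(1/\delta)$ preimages.

The map is a translation of norm at most one on each of at most $C\delta^{-3}$ pieces. By (S.5) and Jensen's inequality,
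$$
\mu(\Omega_{t,t'})\ge\frac{c\,\delta^{0.03}\mu(E)^{1.01}}{\log(1/\delta)}\ge\delta^{1.1}e^{-C/\Delta^2}.
$$

For (b), the blocks are singletons, and $\ell_I(s)\ge cn^{-1/2}\ge\delta$ for $s\ne s^*$. Always use $v_0$, and impose no condition on the marks. Then $s^*$ is the only $s<t$ with $g_s(x'')>0$. Membership in $K_t^1$ is decided by one mark, which is independent of $x''$ and of the marks of run 2. The runs disagree with probability at least $\min(q,1-q)\ge\kappa(1-q)$. Step 4 applies as before. ∎

Put $\Delta(\delta)=C_0/\sqrt{\log(1/\delta)}$, where $C_0\ge1$ is large enough that $\delta^{1.1}e^{-C/\Delta(\delta)^2}\ge\delta^{1.2}$. Let $m_n=\lceil n\Delta(n^{-0.6})\rceil=o(n)$.

**Lemma S.5.** For each $\alpha>0$ there is $c_\alpha>0$ with the following property. Suppose a good pair has $\delta_*\ge n^{-0.6}$ on the $m_n$ times preceding $t_0$. Then
$$
\delta_*(t)\ge c_\alpha,\qquad\mu(K_t^1\,\triangle\,K_{t'}^2)\ge c_\alpha
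\qquad(t_0+\alpha T\le t\le T,\ t'\le T).
$$
If the marks are independent and $1-q\ge n^{-1/4}$, every good pair satisfies the hypothesis with $t_0=2m_n$.

*Proof.* We first show that
$$
\mu(\Omega_{t,t'})\ge\zeta\ge n^{-0.99}\quad\Longrightarrow\quad\|p_t^1\pm p_{t'}^2\|^2\ge c\zeta.\tag{S.10}
$$
Write $v=p_t^1\pm p_{t'}^2$. We may assume $\|v\|^2\le b_*^2\zeta/512$. Chebyshev's inequality gives $\mu(|\langle x,v\rangle|>b_*/16)\le\zeta/2$. Hence one of the two parts of $K_t^1\triangle K_{t'}^2$ has a subset of measure at least $\zeta/4$ on which both $|\langle x,p_t^1\rangle|$ and $|\langle x,p_{t'}^2\rangle|$ are at least $b_*/16$.

By (S.7) with $u=0$, at least $cn\zeta$ columns are orthogonal to one of these residuals and have absolute inner product at least $b_*/16$ with the other. Thus $Cn\|v\|^2\ge\|X^\top v\|^2\ge cn\zeta$, proving (S.10).

Let $n^{-0.6}\le\delta\le\bar\delta$, where $\bar\delta$ is a sufficiently small constant. If $\delta_*\ge\delta$ on the $\lceil n\Delta(\delta)\rceil$ times preceding $t$, then Lemma S.4(a) and (S.10) give
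$$
\delta_*(t)\ge c\delta^{0.6}\ge\delta^{2/3}.
$$
By induction, the same bound holds at every later time.

Apply this successively with $\delta=n^{-0.6(2/3)^k}$ until $\bar\delta$ is passed. The values $\Delta(\delta)$ grow geometrically, so the total time used is at most $Cn\Delta(\bar\delta)$. Choose $\bar\delta$ to make this at most $\alpha T/2$. This proves the bound on $\delta_*$. One further application of Lemma S.4(a), with fixed $\delta$ and $\Delta$, gives the bound on the symmetric difference.

For independent marks, Lemma S.4(b) gives $\mu(\Omega_{t,t'})\ge n^{-0.25-0.72}$ for all $t\ge m_n$ and all $t'$. Then (S.10) gives $\delta_*(t)\ge n^{-0.6}$. ∎

**Proof of Proposition 2.** The upper bound follows from $\|\hat\beta\|\le\Gamma$ and $\|w\|^2\le n$.

For the lower bound, use identical marks and withhold $j$ from run 2. Suppose run 1 selects $j$ at a time $\tau<T/2$. The runs agree through time $\tau$, and regularity gives $|\langle x_j,p_\tau^2\rangle|\ge c$.

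Since $\mathbb E\sum b_s^4\le Cn$ and $m_n=o(n)$, Cauchy–Schwarz gives $\|p_s^1-p_\tau^2\|=o_{\mathbb P}(1)$ uniformly over $\tau<s\le\tau+m_n$. Suppose $\|p_s^1\pm p_{t'}^2\|<n^{-0.6}$ for such an $s$. Then $|a_{t'}^2-a_\tau^2|=o_{\mathbb P}(1)$.

For null $j$, the path of $x_j$ in run 2 is an Ornstein–Uhlenbeck path. Its uniform continuity gives $|\langle x_j,p_{t'}^2\rangle|\ge c/2$ w.h.p., and (S.2) extends this continuity statement to every $j$. But $\langle x_j,p_s^1\rangle=0$ and $\|x_j\|\le C\sqrt n$, a contradiction.

Lemma S.5 therefore applies on $\{\tau<T/2\}$, outside an event whose probability tends to zero uniformly in $j$. It gives
$$
\|X(\hat\beta-\hat\beta^{-j})\|=\|r_T^1-r_T^2\|\ge c\sqrt n.
$$
Together with (S.7), it also gives $|S_T^1\triangle S_T^2|\ge cn$. Hence $\|\theta-\theta^{-j}\|\ge c$ for both outputs. W.h.p. at least $T/2$ features are selected before time $T/2$, so averaging over $j$ proves the claim. ∎

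## S.4 Contents Related to Hiding a Selected Feature

For the next two lemmas, fix a deterministic sequence of realizations of good pairs. Assume that the marks are independent under $\mu$, that $1-q\ge n^{-1/4}$, and that $\sum_s(b_s^i)^4=O(n)$ for $i=1,2$. Constants may depend on the sequence. Cauchy–Schwarz gives
$$
\|p_s^i-p_t^i\|\le C(|s-t|/n)^{1/4}.\tag{S.11}
$$
Write $p^i(\alpha)=p^i_{\lfloor\alpha T\rfloor}$. By Arzelà–Ascoli, we may pass to a subsequence along which all kernels $\langle p^i(\alpha),p^{i'}(\alpha')\rangle$ converge uniformly to continuous limits. We work along this subsequence.

Call $(\phi^1,\phi^2)\in C[0,1]^2$ *attainable* if some bounded sequence $h_n$ satisfies $\langle h_n,p^i(\cdot)\rangle\to\phi^i$ uniformly for both $i$. The attainable pairs form a linear space.

**Lemma S.6.** The attainable pairs are dense in $\{(\phi^1,\phi^2):\phi^1(0)=\phi^2(0)\}$.

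*Proof.* Suppose not. By Hahn–Banach, there are finite signed measures $m^1,m^2$ that annihilate the attainable pairs but not the whole space above. They cannot both be supported at zero, since testing against $h_n=p_0$ would then make their masses cancel. Put
$$
v=\int p^1\,dm^1+\int p^2\,dm^2.
$$
Each choice $h_n=p^i(\alpha)$ gives an attainable pair, so $\langle v,p^i(\alpha)\rangle\to0$. Bounded convergence yields $\|v\|\to0$. We will contradict this by finding linearly many columns correlated with an approximation of $v$.

Let $\alpha_i=\max(\{0\}\cup\operatorname{supp}m^i)$ and $t_i=\lfloor\alpha_iT\rfloor$. At least one $\alpha_i$ is positive. By Lemma S.5, $\mu(K^1_{t_1}\triangle K^2_{t_2})$ is bounded below. After passing to a subsequence and possibly exchanging the runs, $\mu(K^2_{t_2}\setminus K^1_{t_1})$ is bounded below. By (S.8), there are $\alpha<\alpha_1$ and $c_1>0$ such that, with $t=\lfloor\alpha T\rfloor$,
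$$
\mu(\tau^1<t,\ \tau^2\ge t_2)\ge2c_1.\tag{S.12}
$$

Let $Q$ project onto the orthogonal complement of $\operatorname{span}(p_0^1,\dots,p_t^1)=\operatorname{span}(y)+V_t^1$. Choose a Lipschitz function $\phi$ that vanishes on $[0,\alpha]$ and has $\int\phi\,dm^1\ne0$. Its interpolant in run 1 is bounded by (S.4) and lies in the range of $Q$. Hence $\|Q\int p^1dm^1\|$ is bounded below. Since $\|v\|\to0$, there is $c_2>0$ with
$$
\Big\|Q\int p^2\,dm^2\Big\|\ge2c_2.
$$

Fix $0<\delta\le c_2$. By (S.11), we can replace each $m^i$ by a finite rational combination of atoms at rational points of $[0,\alpha_i]$, changing $\int p^i\,dm^i$ by at most $\delta$ for large $n$. The resulting vector $\tilde v$ satisfies $\|\tilde v\|\le3\delta$.

The times of the run-1 atoms cut $[0,t)$ into a bounded number of intervals $[u,u')$. Let $v_u$ be $\tilde v$ with the run-1 terms at times after $u$ removed. A column selected by run 1 during $[u,u')$ is orthogonal to all removed terms, so
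$$
\langle x_k,\tilde v\rangle=\langle x_k,v_u\rangle.\tag{S.13}
$$
Also $\|Qv_u\|\ge c_2$, because $Q$ kills the remaining run-1 terms.

Under $\mu$, condition on the marks, on $(I-Q)x$, and on $\|Qx\|$. These determine $\min(\tau^1,t)$, and $Qx$ remains uniform on a sphere. Its radius is at least $c\sqrt n$ w.h.p. In that case $\langle x,v_u\rangle$ has conditional density at most $C/c_2$. By (S.12), there is a rational $\epsilon>0$, independent of $\delta$, such that
$$
\sum_{[u,u')}\mu\big(|\langle x,v_u\rangle|\ge\epsilon,\ u\le\tau^1<u',\ \tau^2\ge t_2\big)\ge c_1.
$$
Sum (S.7) over these intervals and use (S.13). At least $cc_1n-o(n)$ columns satisfy $|\langle x_k,\tilde v\rangle|\ge\epsilon$. Therefore
$$
Cn\delta^2\ge\|X^\top\tilde v\|^2\ge\epsilon^2\{cc_1n-o(n)\}.
$$
None of $c,C,c_1,\epsilon$ depends on $\delta$, so this fails for small $\delta$. ∎

The next lemma realizes such shifts inside the span of the first columns selected by run 1.

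**Lemma S.7.** Let $\alpha\in(0,1)$, $\epsilon>0$, and $\phi\in C[0,1]$ with $\phi(0)=0$. There is a bounded sequence $h_n\in V^1_{\lfloor\alpha T\rfloor}$ such that, for large $n$ and all $s$,
$$
|\langle h_n,p_s^1\rangle|\le3\epsilon,\qquad|\langle h_n,p_s^2\rangle-\phi(s/T)|\le3\epsilon.
$$

*Proof.* By approximation and scaling, we may assume that $\alpha$ and $\epsilon$ are rational, $\phi$ is piecewise linear with rational data, $|\phi|\le b_*/2$, and $\epsilon\le b_*/4$.

Divide $[0,\alpha]$ into $M$ equal intervals, and divide the times $[0,\lfloor\alpha T\rfloor)$ into the corresponding windows. Fix one window $W$. Its middle third contains a time $s_0$ with $b^1_{s_0}\le C\sqrt{M/\alpha}$. Let $\psi_W$ be a trapezoid supported on the corresponding interval, with rational height $H\le C'\sqrt{M/\alpha}$ on the middle third. Choose $H$ independently of $n$ and $W$ so that $H-1>2b^1_{s_0}$.

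Consider the tube in which the two paths stay within $\epsilon$ of $(\psi_W,\phi)$. Its measure is bounded below, by Lemma S.6, (S.5), and (S.6). A typical feature in this tube that is marked at $s_0$ in run 1 has $\tau^1\in W$ and $\tau^2=\infty$.

Divide $W$ into $M'$ nearly equal intervals $[u,u')$ and sum (S.7) over them, using this tube as the test. We obtain a set $D$ of at least $c_3n$ features selected by run 1 during $W$. The constant $c_3>0$ does not depend on $M'$. Put
$$
h_W=|D|^{-1}\sum_{k\in D}x_k\ \in\ V^1_{\lfloor\alpha T\rfloor}.
$$
Then $\|h_W\|\le\|X\|/\sqrt{|D|}$ is bounded, and the path of $h_W$ in run 2 is within $\epsilon$ of $\phi$.

A feature of $D$ selected during $[u,u')$ has $|\langle x_k,p_s^1\rangle|\le\psi_W(s/T)+\epsilon$ for $s\le u$. Its inner product is zero for $s\ge u'$. At any time $s$, these two statements cover all but $T/M'+1$ features of $D$. Since $\|X\|\le C\sqrt n$, the exceptions contribute at most $C/(c_3\sqrt{M'})$ to $|\langle h_W,p_s^1\rangle|$. For large fixed $M'$, we get
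$$
|\langle h_W,p_s^1\rangle|\le\psi_W(s/T)+2\epsilon.
$$

Finally, average $h_W$ over the $M$ windows. At most one trapezoid is nonzero at any time, so the path of the average in run 1 is bounded in absolute value by $H/M+2\epsilon$. This is at most $3\epsilon$ for large fixed $M$. ∎

**Proof of Proposition 5.** Condition on $y$ and all features except $j$, and consider the pair of runs with $j$ withheld from both. The feature $\omega_j$ has law $\mu$. In terms of these runs, $\pi_j=\pi(\omega_j)$, where
$$
\pi=\mu\big(K_T^2\mid\tau^1,\ P^1_{\tau^1}x\big)
$$
and the second statistic is omitted when $\tau^1=\infty$.

Suppose $\mathbb P(\pi_j<\epsilon_n)\ge3\eta>0$ along a subsequence. Then the set $D_n=\{\pi<\epsilon_n\}$ has $\mu(D_n)\ge\eta$ with probability at least $2\eta$. By Lemmas S.2 and S.3 and Markov's inequality, we can choose such realizations that also satisfy the standing assumptions of this section. The definition of $\pi$ gives
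$$
\mu(D_n\cap K_T^2)\le\epsilon_n.\tag{S.14}
$$
We will move most features into $K_T^2$ by bounded shifts that preserve $\pi$.

Choose $C_1$ with $\mu(|\langle x,p_0\rangle|>C_1)\le\eta/4$. Next choose $\alpha>0$, and put $t=\lfloor\alpha T\rfloor$, so that
$$
\mu\big(g_s^1(x)\ge-C_1-2\text{ for some }s<t\text{ marked in run 1}\big)\le\eta/4.\tag{S.15}
$$
This is possible because $\langle p_0,p_s^1\rangle\ge c$. On the event in (S.15), one of $x\pm C_2p_0$ has $\tau^1<t$, for a constant $C_2$ independent of $\alpha$. By (S.5) and (S.8), the event has measure at most $C\alpha^{1/1.01}+o(1)$.

By (S.4), there is a bounded $e\in V_t^1$ whose path in run 1 is $(1-s/t)_+$. For $|\langle x,p_0\rangle|\le C_1$, let $\zeta$ be the multiple of $b_*/8$ nearest to $\langle x,p_0\rangle$. The path of $x-\zeta e$ in run 2 starts within $b_*/8$ of zero.

After linear interpolation, these paths are tight in $C[0,1]$, by (S.11) and Kolmogorov's criterion. Hence there is a fixed finite family of continuous functions vanishing at zero such that, outside measure $\eta/4$, the path lies within $b_*/4$ of some member $\phi$. For each member, Lemma S.7 supplies a bounded $h_\phi\in V_t^1$ whose two paths lie within $b_*/4$ of $(0,\phi)$.

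Outside the three exceptional sets and the atypical vectors, replace $x$ by
$$
x'=x-\zeta e-h_\phi.
$$
The shift is bounded, so it changes each $b_s^i\rho_s^i$ by $o(1)$. The path of $x'$ in run 2 is bounded in absolute value by $b_*/2$. The new feature therefore lies in $K_T^2$.

In run 1, the path changes by at most $C_1+1$. Since the event in (S.15) does not occur, neither the old nor the new feature is selected before time $t$. For $s\ge t$ we have $P_s^1x'=P_s^1x$. The shift thus preserves $\tau^1$ and $P^1_{\tau^1}x$, and hence preserves membership in $D_n$.

Only a fixed finite number of shifts is used. Each maps its part of $D_n$ into $D_n\cap K_T^2$. By (S.5) and (S.14),
$$
\mu(D_n)\le3\eta/4+o(1)+C\epsilon_n^{1/1.01},
$$
which contradicts $\mu(D_n)\ge\eta$. ∎

## S.5 Proof of Theorem 1

Let $J$ be the set of null features and $F=\langle\theta^1,\theta^2\rangle$. Lemma S.2 supplies all moment bounds below. We apply Proposition 4 twice. In both applications, exchangeability makes $\mathbb EF_j$ the same for every $j\in J$.

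**Deletion from both runs.** Let $E_j=\{j\notin S_T^1\cup S_T^2\}$, and condition on $y$ and all features except $j$. On $E_j$, the conditional probability of $E_j$ equals $\mu(K_T^1\cap K_T^2)$. Condition 1 follows from Lemma S.1(b). Condition 2 follows from Lemma S.2 and (S.6), applied to the runs without $j$. On $E_j$, $F$ equals $F_j=\langle\theta^{1,-j},\theta^{2,-j}\rangle$. Hence
$$
\mathbb E\langle\theta^{1,-j},\theta^{2,-j}\rangle=\mathbb EF+o(1).
$$

**Deletion from one run.** Let $E_j=\{j\notin S_T^2\}$, and take $\mathcal G_j$ as in Section 4.2. Condition 2 is Proposition 5.

To check condition 1, let $\mathcal G$ be generated by $y$, the non-null features, and the labels and projected columns $P_s^1x$ of the winners of run 1. By Lemma S.1(a), the null features are independent given $\mathcal G$, with some laws $\nu_k$. The field $\mathcal G_j$ is generated by $\mathcal G$ and all features except $j$. Consequently $\pi_j=\nu_j(K_T^{2,-j})$, which equals $\nu_j(K_T^2)$ on $E_j$. Apply Lemma S.1(b) to run 2, conditionally on $\mathcal G$, with $H=\{j,k\}$. This gives condition 1.

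For $\theta=w/\sqrt n$, the variable $F_j=\langle\theta^1,\theta^{2,-j}\rangle$ is $\mathcal G_j$-measurable and equals $F$ on $E_j$.

For $\theta=\hat\beta$, take $F_j=\langle\tilde\beta,\hat\beta^{2,-j}\rangle$, where $\tilde\beta$ is the least-squares fit on $S_T^1\setminus\{j\}$. This is $\mathcal G_j$-measurable. The vector $X(\hat\beta^1-\tilde\beta)$ is $\hat\beta_j^1$ times a projection of $x_j$, so
$$
\|\hat\beta^1-\tilde\beta\|\le\Gamma|\hat\beta_j^1|.
$$
Exchangeability gives $\mathbb E(\hat\beta_j^1)^2\le C/d_0$. Thus $F_j$ differs from $\langle\hat\beta^1,\hat\beta^{2,-j}\rangle$ by $o(1)$ in $L^1$, and the latter equals $F$ on $E_j$.

For both outputs, Proposition 4 yields
$$
\mathbb E\langle\theta^1,\theta^{2,-j}\rangle=\mathbb EF+o(1).
$$

**Conclusion.** By (2), $Y_j=\|\theta_\infty-\theta_\infty^{-j}\|^2$ satisfies $\mathbb EY_j\to0$ for null $j$. Its higher moments are bounded, so also $\mathbb EY_j^2\to0$.

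Now let $j=j_n$ be any sequence of features. Setting $\beta_j^*=0$ preserves Assumption 1 and makes $j$ null. By (S.2),
$$
\mathbb EY_j\le C(\mathbb E_jY_j^2)^{1/2}\longrightarrow0.
$$
Choosing $j_n$ to maximize $\mathbb EY_j$ proves the theorem. ∎
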